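# The Exact Gap Between Diagonal and Complete Incremental Quadratic Constraints for Repeated ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much stronger the complete set of incremental quadratic constraints (QCs) for repeated ReLU is than the diagonal multipliers used in practice. With $n$ channels, diagonal multipliers imply every incremental QC of ReLU once the slope interval $[0,1]$ is contracted about its midpoint by the factor $\tan\frac{\pi}{4n}$. No milder contraction suffices, and we give the exact condition for unequal intervals as well. The proof rests on a sharp S-lemma for an arbitrary quadratic form and any number of sector constraints. We also show that no other family of linear matrix inequalities (LMIs) describes the complete set: it is semidefinite representable if and only if $n\le2$. As applications, we find the largest possible ratio between the stability margins certified by the two sets, and a sharp angle condition for complete positivity.

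## I. Introduction

This paper compares two sets of incremental QCs for the repeated ReLU with $n$ channels. The first, $\mathcal M_1^{inc}$, has one nonnegative multiplier per channel and underlies LipSDP [2]. The second is the complete set $\mathcal M_c^{inc}$ of Vahedi Noori, Hu, Dullerud and Seiler [1], which is described by $4^n$ copositivity conditions. Those authors report that they first conjectured the two sets to be equal, and then found examples where the complete set gives better bounds. We ask how far their conjecture is from being true. How much of the slope interval must be given up before diagonal multipliers imply every QC in the complete set? Could a richer LMI family avoid the loss altogether?

The complete set coincides with the full-block circle criterion multipliers [3], [4]. It has long been known that diagonal scalings are conservative for several real parameters [5], and related copositive multipliers were recently shown to outperform the Zames–Falb test [6]. The closest quantitative result is the matrix cube theorem [7]. It bounds the loss by a factor $\pi/2$ when the slopes enter an LMI affinely with rank-two coefficients. That hypothesis generally fails when one ReLU feeds another. Approximate S-lemmas based on randomized rounding [8], [9] treat other families of constraints, and Section III-A explains why rounding does not give the exact answer here.

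Regarding LMI descriptions, the copositive cone of order at least five has none [10]. This does not settle the matter for $\mathcal M_c^{inc}$, which is an intersection of copositive cones. For comparison, the quadratics that are nonnegative on a three-dimensional box do have an LMI description [11].

The contributions are as follows.

1. We prove a sharp S-lemma for any number of sector constraints. Its hypothesis is that certain angles sum to at most $\pi/2$ (Theorem 1).
2. We characterize the slope intervals on which diagonal multipliers imply all of $\mathcal M_c^{inc}$ (Theorem 2).
3. We show that $\mathcal M_c^{inc}$ has an LMI description, with any number of auxiliary variables, only for $n\le2$ (Theorem 3).
4. We show that the complete set improves a certified margin by at most $\cot\frac{\pi}{4n}$, and that QCs involving $k$ channels at a time improve it by at most $\cot\frac{\pi}{4k}$ (Theorem 4).

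Section VII gives two examples. The first attains the factor $\cot\frac{\pi}{4n}$ with a single state. The second attains at least half of it without an algebraic loop.

## II. Background

### A. Notation

Let $\mathbb S^d$ be the real symmetric $d\times d$ matrices and $e_k$ the standard basis vectors. The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and the imaginary unit is $\mathrm j$. For vectors $y,y'$ we write $y\circ y':=\frac12(yy'^\top+y'y^\top)$. A set is *semidefinite representable* if it is a linear image of the solution set of an LMI.

### B. Complete and Diagonal Sets

The repeated ReLU $\Phi:\mathbb R^n\to\mathbb R^n$ applies $\phi(t)=\max(t,0)$ to each entry. Throughout, $z=(v,w)$ denotes an increment, with $v=\bar v-\hat v$ and $w=\Phi(\bar v)-\Phi(\hat v)$. We often use the coordinates
$$a_i:=w_i,\qquad b_i:=v_i-w_i .$$
The set of all increments is
$$\Gamma:=\{z:\ a_ib_i\ge0,\ i=1,\dots,n\};$$
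see also [3]. Indeed, every increment lies in $\Gamma$ because $\phi$ has slopes in $[0,1]$. Conversely, take $(\bar v_i,\hat v_i)=(a_i,-b_i)$ if $a_i,b_i\ge0$, and $(\bar v_i,\hat v_i)=(b_i,-a_i)$ if $a_i,b_i\le0$. Hence
$$\mathcal M_c^{inc}=\{M\in\mathbb S^{2n}:\ z^\top Mz\ge0\ \ \forall z\in\Gamma\}.$$

Given slope intervals $[\alpha_i,\beta_i]$ with $\alpha_i<\beta_i$, define $S_i\in\mathbb S^{2n}$ by $z^\top S_iz=(w_i-\alpha_iv_i)(\beta_iv_i-w_i)$. The QCs implied by diagonal multipliers form the cone
$$\mathcal D(\alpha,\beta):=\Big\{M:\ M\succeq\sum_{i=1}^n t_iS_i\ \text{ for some } t_1,\dots,t_n\ge0\Big\}.$$

Now let every interval be $[\frac{1-r}2,\frac{1+r}2]$ with $r>0$, and set $u:=2w-v$. Then $z^\top S_iz=\frac14(r^2v_i^2-u_i^2)$. In this case we denote the diagonal cone by $\mathcal D_r$. We denote by $\mathcal C_r$ the cone of all forms that are nonnegative on
$$\Gamma_r:=\{z:\ |u_i|\le r|v_i|,\ i=1,\dots,n\}.$$
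Thus $\mathcal C_1=\mathcal M_c^{inc}$, while $\mathcal D_1$ is the sum of $\mathcal M_1^{inc}$ and the positive semidefinite cone.

The next lemma collects two standard observations.

**Lemma 1.**

(a) $M\in\mathcal D(\alpha,\beta)$ if and only if $\operatorname{tr}(MX)\ge0$ for every $X\succeq0$ that satisfies $\operatorname{tr}(S_iX)\ge0$ for all $i$.

(b) Let $K$ be a closed cone and $L$ a matrix. Suppose a quadratic form $q$ is positive at every nonzero point of $K\cap\ker L$. Then there are $\lambda,\eta>0$ such that $q(z)+\lambda|Lz|^2\ge\eta|z|^2$ on $K$.

*Proof.* (a) By conic duality it suffices to show that $\mathcal D(\alpha,\beta)$ is closed. Take $z$ with $v_i=1$ and $w_i=(\alpha_i+\beta_i)/2$. For small $\epsilon>0$, the matrix $X_0=zz^\top+\epsilon I\succ0$ has $\operatorname{tr}(S_iX_0)>0$ for all $i$. Consider a convergent sequence of matrices $N+\sum t_iS_i$ with $N\succeq0$ and $t_i\ge0$. Pairing with $X_0$ bounds $N$ and $t$ along the sequence, so the limit has the same form.

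(b) The unit vectors in $K$ with $q\le0$ form a compact set on which $Lz\neq0$. Hence $q+\lambda|Lz|^2$ is positive on all unit vectors in $K$ for large $\lambda$. Compactness gives $\eta$. ∎

### C. Results From the Literature

We use three known results. A *zone of width* $\theta\in[0,\pi]$ is a set $\{x:|x|=1,\ |c^\top x|\le\sin(\theta/2)\}$, where $|c|=1$.

**Fact 1** (Jiang and Polyanskii [12, Theorem 1]). If finitely many zones cover the unit sphere of $\mathbb R^d$, $d\ge2$, then their widths sum to at least $\pi$.

**Fact 2** (Hopf; see [13, Lemma 3.4 and Theorem 3.5]). Let $F$ be a smooth solution of $\sum_{k,l}A_{kl}(y)\partial_k\partial_lF=0$ on an open set $U$, where $A$ is continuous and positive definite. Suppose $F\ge m$ on a connected open set $\Omega\subset U$. Then either $F\equiv m$ or $F>m$ on $\Omega$. In the second case, suppose $F(y_0)=m$ at a point $y_0\in U\cap\partial\Omega$ near which $\Omega$ is a half-space. Then the inward normal derivative of $F$ at $y_0$ is positive.

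A *Puiseux polynomial* is a finite real linear combination of monomials with rational exponents, regarded as a function on the open positive orthant.

**Fact 3** (Bodirsky, Kummer and Thom [10, Proposition 3.11]). Consider the cone of globally nonnegative real polynomials whose monomials lie in a given finite set. If some member is not a sum of squares of Puiseux polynomials, then the cone is not semidefinite representable.

## III. An S-Lemma for Several Sector Constraints

### A. The Total Angle

Let $f_i,h_i\in\mathbb R^d$, $i=1,\dots,n$, be given and define
$$K:=\{x\in\mathbb R^d:\ (f_i^\top x)(h_i^\top x)\ge0,\ i=1,\dots,n\}.$$
For $X\succeq0$, let $\theta_i(X)\in[0,\pi]$ be the angle between $X^{1/2}f_i$ and $X^{1/2}h_i$. We set $\theta_i(X)=0$ if either vector is zero. The *total angle* is
$$F(X):=\sum_{i=1}^n\theta_i(X).$$
The next theorem shows that a quadratic inequality valid on $K$ extends to every matrix with total angle at most $\pi/2$.

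**Theorem 1.** Let $Q\in\mathbb S^d$ satisfy $x^\top Qx\ge0$ for all $x\in K$. If $X\succeq0$ and $F(X)\le\pi/2$, then $\operatorname{tr}(QX)\ge0$.

For $n=1$ this is the dual form of the classical S-lemma for a sector. The choice $Q=f_1\circ h_1$ shows that $\pi/2$ cannot be increased.

We start from Sheppard's formula, familiar from hyperplane rounding [14]. If $g$ is a centered Gaussian vector with covariance $X$, then
$$F(X)=\pi\sum_{i=1}^n\Pr\big[(f_i^\top g)(h_i^\top g)<0\big].\tag{1}$$
Thus $F(X)\le\pi/2$ gives $\Pr[g\in K]\ge\frac12$. A rounding proof would need $\Pr[g^\top Qg\le0]\ge\frac12$ whenever $\operatorname{tr}(QX)\le0$. This is false: for $X=I$ and $Q=\operatorname{diag}(-2,1,1)$ the probability is $1-1/\sqrt3$. Lower bounds on such probabilities, as in [9], give the theorem only with a smaller constant.

We instead minimize $F$ over all covariances with $\operatorname{tr}(QX)\le0$. We show that $Q$ has at most one negative eigenvalue on the range of a minimizer, and then apply Fact 1.

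**Lemma 2.**

(a) $F$ is lower semicontinuous, and $F(tX)=F(X)$ for $t>0$. If $x\notin K$, then $F(xx^\top)\ge\pi$.

(b) $F$ is smooth on $\{X\succ0\}$. There, for all $y,y'\in\mathbb R^d$ and $H\in\mathbb S^d$,
$$D^2F(X)[yy^\top,y'y'^\top]=D^2F(X)[y\circ y',y\circ y'],\tag{2}$$
$$D^2F(X)[X,H]=-DF(X)[H].\tag{3}$$

(c) On $\{X\succ0\}$, $F$ solves an equation of the type in Fact 2.

*Proof.* (a) Each $\theta_i$ is continuous where both vectors are nonzero, and it takes its least possible value elsewhere. Scale invariance is clear. If $x$ violates constraint $i$, then $\theta_i(xx^\top)=\pi$.

(b) By (1), $F(X)=\int\chi(x)p_X(x)\,dx$, where $\chi$ is bounded and independent of $X$, and $p_X$ is the Gaussian density. We may therefore differentiate under the integral. The derivative of $p_X$ with respect to $X$ in the direction $H$ is $\frac12\sum_{k,l}H_{kl}\partial_{x_k}\partial_{x_l}p_X$. This is Plackett's identity [15], and it follows by taking Fourier transforms. Hence both sides of (2) equal
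$$\tfrac14\int\chi\,(y^\top\nabla)^2(y'^\top\nabla)^2p_X\,dx.$$
Scale invariance gives $DF(X)[X]=0$. Differentiating this identity in the direction $H$ gives (3).

(c) Let $y_k:=X^{1/2}e_k$, so that $\sum_ky_ky_k^\top=X$. By (2) and (3),
$$\sum_{k,l}D^2F(X)[y_k\circ y_l,\,y_k\circ y_l]=D^2F(X)[X,X]=0.$$
The matrices $y_k\circ y_l$ depend continuously on $X$ and span $\mathbb S^d$. The coefficient matrix of this equation is therefore continuous and positive definite. ∎

### B. Reduction to One Negative Eigenvalue

The next lemma is the main step.

**Lemma 3.** Suppose $x^\top Qx>0$ on $K\setminus\{0\}$, $\operatorname{tr}Q\le0$, and $F(I)<\pi$. Suppose also that $F(I)\le F(Y)$ for every $Y\succ0$ with $\operatorname{tr}(QY)\le0$. Then $Q$ has at most one negative eigenvalue, counting multiplicity.

*Proof.* After an orthogonal change of coordinates, $Q=\operatorname{diag}(q_1,\dots,q_d)$. Assume for contradiction that $q_1,q_2<0$.

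The set $\Omega:=\{Y\succ0:\operatorname{tr}(QY)<0\}$ is open and convex. It contains $e_1e_1^\top+\epsilon I$ for small $\epsilon>0$. Since $e_1\notin K$, Lemma 2(a) gives $F(e_1e_1^\top+\epsilon I)>F(I)$ for small $\epsilon$. By Lemma 2(c) and Fact 2, $F>F(I)$ throughout $\Omega$. In particular $I\notin\Omega$, so $\operatorname{tr}Q=0$, and $\Omega$ is a half-space near $I$.

The matrix $I$ is a local minimizer of $F$ on the hyperplane $\operatorname{tr}(QY)=0$. Hence there is a scalar $\lambda$ such that
$$DF(I)[H]=-\lambda\operatorname{tr}(QH)\quad\text{for all }H,\tag{4}$$
and
$$D^2F(I)[H,H]\ge0\quad\text{whenever }\operatorname{tr}(QH)=0.\tag{5}$$
The inward normal to $\Omega$ points along $-Q$, so Fact 2 gives $\lambda>0$.

Define $N_{kl}:=D^2F(I)[e_ke_k^\top,e_le_l^\top]$. For $k\ne l$ we have $\operatorname{tr}(Q(e_k\circ e_l))=0$. Thus (2) and (5) give $N_{kl}\ge0$. Moreover, (3) and (4) give
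$$\sum_{l}N_{kl}=D^2F(I)[I,e_ke_k^\top]=\lambda q_k.$$
These sums are negative for $k=1,2$. It follows that $N_{11}<-N_{12}$ and $N_{22}<-N_{12}$.

Finally, $H:=q_2e_1e_1^\top-q_1e_2e_2^\top$ satisfies $\operatorname{tr}(QH)=0$, but
$$D^2F(I)[H,H]=q_2^2N_{11}-2q_1q_2N_{12}+q_1^2N_{22}<-(q_1+q_2)^2N_{12}\le0.$$
This contradicts (5). ∎

### C. Covering by Zones

With one negative eigenvalue and nonpositive trace, the set where $Q$ is nonpositive contains a spherical cap of radius $\pi/4$. We pass from this cap to the whole sphere as in [12, Corollary 8].

**Lemma 4.** Suppose $x^\top Qx>0$ on $K\setminus\{0\}$, $\operatorname{tr}Q\le0$, and $Q$ has at most one negative eigenvalue. Then $F(I)>\pi/2$.

*Proof.* Take $Q=\operatorname{diag}(q_1,\dots,q_d)$ with $q_1$ smallest. The hypotheses give $q_1\le0$ and $0\le q_k\le-q_1$ for $k\ge2$. Thus $x^\top Qx\le q_1(2x_1^2-1)$ for unit vectors $x$. The compact set
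$$C:=\{x:\ |x|=1,\ x_1^2\ge\tfrac12\}$$
is therefore disjoint from $K$. If $d=1$, Lemma 2(a) gives $F(I)\ge\pi$.

Let $d\ge2$ and assume $F(I)\le\pi/2$. Write $\theta_i=\theta_i(I)$. Constraints with $\theta_i=0$ are never violated, so we discard them. For each remaining constraint, normalize $f_i$ and $h_i$ and write them as $\cos(\theta_i/2)c_i\pm\sin(\theta_i/2)s_i$ with $c_i,s_i$ orthonormal. For unit vectors $x$,
$$(f_i^\top x)(h_i^\top x)=\cos^2\tfrac{\theta_i}2\,(c_i^\top x)^2-\sin^2\tfrac{\theta_i}2\,(s_i^\top x)^2\ \ge\ (c_i^\top x)^2-\sin^2\tfrac{\theta_i}2 .$$
Hence the open sets $\{|c_i^\top x|<\sin(\theta_i/2)\}$ cover $C$. By compactness, $C$ is covered by zones whose widths are strictly smaller than the $\theta_i$. The rest of the sphere lies in the zone $\{|x_1|\le\sin(\pi/4)\}$, which has width $\pi/2$. The total width is less than $\pi$, contradicting Fact 1. ∎

*Proof of Theorem 1.* Assume $\operatorname{tr}(QX)<0$. After adding a small positive multiple of $I$ to $Q$, we may also assume $x^\top Qx>0$ on $K\setminus\{0\}$.

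By lower semicontinuity, $F$ attains its minimum on the nonempty compact set
$$\{Y\succeq0:\ \operatorname{tr}Y=1,\ \operatorname{tr}(QY)\le0\}.$$
The minimum is at most $\pi/2$. By scale invariance, it is also the minimum over all nonzero $Y\succeq0$ with $\operatorname{tr}(QY)\le0$.

Write a minimizer as $RR^\top$, where $R$ has full column rank. Replace $(Q,f_i,h_i)$ by $(R^\top QR,R^\top f_i,R^\top h_i)$. The new cone is $\{x:Rx\in K\}$ and the new total angle is $Y\mapsto F(RYR^\top)$. The new data satisfy the hypotheses of Lemma 3, and hence those of Lemma 4. The minimum therefore exceeds $\pi/2$, a contradiction. ∎

## IV. The Gap Between Diagonal and Complete Sets

For $0\le\alpha_i<\beta_i\le1$, define
$$\sigma_i:=\alpha_i+\beta_i-2\alpha_i\beta_i,\qquad\kappa_i:=(1-\alpha_i)(1-\beta_i),\qquad\nu_i:=\alpha_i\beta_i.$$
Then $\sigma_i>0$, and direct expansion gives
$$z^\top S_iz=\sigma_ia_ib_i-\kappa_ia_i^2-\nu_ib_i^2,\qquad\sigma_i^2-4\kappa_i\nu_i=(\beta_i-\alpha_i)^2.\tag{6}$$
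We assign to the interval $[\alpha_i,\beta_i]$ the angle
$$\omega_i:=\arcsin\frac{\beta_i-\alpha_i}{\alpha_i+\beta_i-2\alpha_i\beta_i}\in\big(0,\tfrac\pi2\big].$$
Equivalently, $\cos\omega_i=2\sqrt{\kappa_i\nu_i}/\sigma_i$. These angles decide whether diagonal multipliers imply the complete set.

**Theorem 2.** Let $0\le\alpha_i<\beta_i\le1$ for $i=1,\dots,n$. Then
$$\mathcal M_c^{inc}\subset\mathcal D(\alpha,\beta)\quad\text{if and only if}\quad\sum_{i=1}^n\omega_i\le\frac\pi2 .$$

*Proof.* ($\Leftarrow$) Let $M\in\mathcal M_c^{inc}$, and let $X\succeq0$ satisfy $\operatorname{tr}(S_iX)\ge0$ for all $i$. Define $f_i,h_i$ by $f_i^\top z=a_i$ and $h_i^\top z=b_i$, so that $K=\Gamma$. By (6),
$$\sigma_i\,f_i^\top Xh_i\ \ge\ \kappa_i\,f_i^\top Xf_i+\nu_i\,h_i^\top Xh_i\ \ge\ 2\sqrt{\kappa_i\nu_i}\,|X^{1/2}f_i|\,|X^{1/2}h_i|.$$
Hence $\theta_i(X)\le\omega_i$ and $F(X)\le\pi/2$. Theorem 1 gives $\operatorname{tr}(MX)\ge0$. Thus $M\in\mathcal D(\alpha,\beta)$ by Lemma 1(a).

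($\Rightarrow$) Suppose $\sum\omega_i>\pi/2$. We chain the channels so that their phases add, as in the secant criterion for cyclic systems [16].

Choose $\psi_i\in(0,\omega_i)$ with $\pi/2<\sum\psi_i<\pi$. Since $\sigma_i\cos\psi_i>2\sqrt{\kappa_i\nu_i}$, there is $\rho_i>0$ such that
$$\sigma_i\rho_i\cos\psi_i-\kappa_i-\nu_i\rho_i^2>0.\tag{7}$$
For $0\le\epsilon<1$, introduce the coordinates
$$p_i:=a_i+\epsilon b_i/\rho_i,\qquad m_i:=\epsilon a_i+b_i/\rho_i.$$
Let $\zeta\in\mathbb C^{2n}$ be the vector with $p_i=e^{\mathrm j(\psi_1+\dots+\psi_{i-1})}$ and $m_i=e^{\mathrm j\psi_i}p_i$. When $\epsilon=0$, $\zeta^*S_i\zeta$ equals the left side of (7). We can therefore fix $\epsilon>0$ so that $\zeta^*S_i\zeta>0$ for all $i$.

On $\Gamma$, the numbers $p_i$ and $m_i$ are either both zero or have the same strict sign. Hence $p_1m_n>0$ at every nonzero point of $\Gamma$ that satisfies $m_i=p_{i+1}$ for all $i<n$. By Lemma 1(b), for large $\lambda$ the form
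$$z^\top Mz:=p_1m_n+\lambda\sum_{i<n}(m_i-p_{i+1})^2$$
belongs to $\mathcal M_c^{inc}$. However, $\zeta^*M\zeta=\cos\sum\psi_i<0$. Thus $M\succeq\sum t_iS_i$ is impossible with $t_i\ge0$. ∎

The interval $[0,1]$ has angle $\pi/2$. Without any contraction, diagonal multipliers therefore imply the complete set only for $n=1$. For centered intervals the theorem takes the following form.

**Corollary 1.** Let $r,s>0$. Then $\mathcal C_r\subset\mathcal D_s$ if and only if $s\le r\tan\frac{\pi}{4n}$.

*Proof.* Rescaling $u$ reduces the claim to $r=1$. If $s>1$, the form $v_1^2-u_1^2$ lies in $\mathcal C_1$ but not in $\mathcal D_s$. If $s\le1$, then $\omega_i=\arcsin\frac{2s}{1+s^2}=2\arctan s$, and Theorem 2 applies. ∎

## V. Related Results

### A. LMI Descriptions of the Complete Set

The computations in [1] replace each copositivity condition by the sum of a positive semidefinite and an elementwise nonnegative matrix. We now show that neither this relaxation nor any other LMI family is exact for $n\ge3$.

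The obstruction is an explicit QC on three channels. With $t:=a_3+b_3$, define
$$\ell_1:=b_1+2a_1+a_2-t,\qquad\ell_2:=b_2+a_1+2a_2-t,$$
$$q:=\ell_1^2+\ell_2^2+a_1b_3+a_2a_3-a_1a_2.\tag{8}$$

**Lemma 5.** The form $q$ is nonnegative on $\Gamma$, but it is not a sum of squares of Puiseux polynomials in $(a,b)$.

*Proof.* See the Appendix. ∎

**Theorem 3.** The set $\mathcal M_c^{inc}$ is semidefinite representable if and only if $n\le2$.

*Proof.* ($\Leftarrow$) By [1, Theorem 3], the set is defined by finitely many copositivity conditions of order $2n\le4$. In these orders, every copositive matrix is the sum of a positive semidefinite and a nonnegative matrix [17].

($\Rightarrow$) For $n\ge3$, the forms that involve only the first three channels are a linear section of $\mathcal M_c^{inc}$. Sections preserve semidefinite representability, so it suffices to treat $n=3$.

Substitute $a_i=\xi_i$ and $b_i=\xi_i\eta_i^2$. The image of this map is dense in $\Gamma$, and distinct quadratic monomials in $(a,b)$ become distinct monomials in $(\xi,\eta)$. Hence $\mathcal M_c^{inc}$ is linearly isomorphic to the cone of all nonnegative polynomials in $(\xi,\eta)$ supported on those monomials.

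On the positive orthant, $\xi_i=a_i$ and $\eta_i=(b_i/a_i)^{1/2}$. The Puiseux polynomials in the two sets of variables are therefore the same. The claim follows from Lemma 5 and Fact 3. ∎

### B. Completely Positive Matrices

A matrix is *completely positive* if it is the Gram matrix of vectors with nonnegative entries. These matrices form the dual of the copositive cone [18]. Theorem 1 gives a sufficient condition for complete positivity that does not depend on the order of the matrix.

**Corollary 2.** Suppose finitely many unit vectors are the vertices of a tree, and the angles along its edges sum to at most $\pi/2$. Then their Gram matrix $X$ is completely positive. The constant $\pi/2$ is best possible.

*Proof.* Replacing $X$ by $(1-\eta)X+\eta\mathbf 1\mathbf 1^\top$, with $0<\eta<1$, strictly decreases every nonzero angle. The completely positive cone is closed, so we may assume that the angles sum to less than $\pi/2$.

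For each edge $\{k,l\}$, use the pair $f=e_k-\epsilon e_l$, $h=e_l-\epsilon e_k$. For small $\epsilon>0$ we have $F(X)\le\pi/2$. The corresponding constraint is
$$(1+\epsilon^2)x_kx_l\ge\epsilon(x_k^2+x_l^2).$$
It forces $x_k$ and $x_l$ to be both zero or of the same strict sign. Since the tree is connected, each $x\in K$ satisfies $x\ge0$ or $x\le0$. Theorem 1 gives $\operatorname{tr}(QX)\ge0$ for every copositive $Q$, as required.

For sharpness, two vectors at an angle above $\pi/2$ have a negative inner product. ∎

## VI. Stability Margins With Incremental QCs

Consider the discrete-time system of [1, Section V], in feedback with an elementwise nonlinearity from $v$ to $w$:
$$x^+=Ax+B_1w+B_2d,\qquad v=C_1x+D_{11}w+D_{12}d,\qquad e=C_2x+D_{21}w+D_{22}d.$$
Fix a gain $\gamma>0$. The LMI in [1, Theorem 6] asks for $P\succeq0$ and a multiplier $M$ such that
$$(x^+)^\top Px^+-x^\top Px+|e|^2-\gamma^2|d|^2+z^\top Mz<0\quad\forall(x,w,d)\ne0.\tag{9}$$
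We omit $d$ and $e$ when only stability is of interest. Applied to differences of trajectories of a well-posed loop, (9) with $M\in\mathcal C_r$ certifies incremental stability and gain for slopes in $[\frac{1-r}2,\frac{1+r}2]$.

One way to limit the cost of a complete set is to use it on small groups of channels, as is done for non-incremental QCs in [19]. Let $\mathcal C_r^k$ be the convex cone generated by the positive semidefinite matrices and by the members of $\mathcal C_r$ that involve at most $k$ channels. The set $\mathcal M_2^{inc}$ introduced in [1] lies in $\mathcal C_1^2$, by the decomposition in the proof of [1, Theorem 4].

Define the margins $r_d$, $r_k$ and $r_c$ as the suprema of those $r>0$ for which (9) is feasible with $M$ in $\mathcal D_r$, $\mathcal C_r^k$ and $\mathcal C_r$, respectively. An empty supremum is zero.

**Theorem 4.** For every system and every $1\le k\le n$,
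$$r_d\le r_c\le r_d\cot\frac{\pi}{4n},\qquad r_d\le r_k\le r_d\cot\frac{\pi}{4k}.$$
For each $n$ there is a system with one state for which $r_c=1$, $r_d=\tan\frac{\pi}{4n}$, and $r_k\le k/n$ for all $k$.

*Proof.* Applying Corollary 1 to each group of $k$ channels gives
$$\mathcal D_r\subset\mathcal C_r^k\subset\mathcal D_{r\tan(\pi/4k)}.$$
This proves the inequalities, since $\mathcal C_r^n=\mathcal C_r$. The system is constructed in Section VII-A. ∎

The comparison keeps the same $P$ and $\gamma$. It applies equally to any other condition that is monotone in $M$, including LipSDP. In particular, two-channel QCs such as those in $\mathcal M_2^{inc}$ never improve a margin by more than a factor $1+\sqrt2$. Recovering a fixed fraction of $r_c$ on all systems requires QCs that couple a fixed fraction of the channels.

## VII. Examples

### A. A System Attaining the Bound

Let $J$ be the skew-symmetric matrix with ones above the diagonal. With a scalar state and $u=2w-v$, consider
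$$x^+=\mathbf 1^\top u,\qquad v=\mathbf 1x+Ju.$$
This has the form in Section VI because $I+J$ is invertible. Set $p_i=v_i+u_i$ and $m_i=v_i-u_i$. The system equations give
$$p_1=x+x^+,\qquad m_i=p_{i+1}\ \ (i<n),\qquad m_n=x-x^+.$$
Hence $x^2-(x^+)^2=p_1m_n$. The $n+1$ numbers $(p_1,m_1,\dots,m_n)$ determine $(x,w)$, so they are free coordinates.

Let $r<1$. On $\Gamma_r$, the numbers $p_i$ and $m_i$ are both zero or have the same strict sign. By Lemma 1(b), there are $\lambda,\eta>0$ such that
$$z^\top Mz=p_1m_n+\lambda\sum_{i<n}(m_i-p_{i+1})^2-\eta|z|^2$$
defines a matrix $M\in\mathcal C_r$. With $P=1$, the left side of (9) is $-\eta|z|^2$, which is negative for $(x,w)\neq0$. Thus $r_c\ge1$.

Next, take the complex point $p_1=1$, $m_i=e^{\mathrm j\pi i/(2n)}$. It satisfies
$$|u_i|=\sin\tfrac{\pi}{4n},\qquad|v_i|=\cos\tfrac{\pi}{4n},\qquad|x^+|=|x|.$$
Let $s\ge\tan\frac{\pi}{4n}$. At this point the Hermitian form of (9) is nonnegative for every $P$ and every $M\in\mathcal D_s$. Thus $r_d\le\tan\frac{\pi}{4n}$.

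The inequalities in Theorem 4 now force $r_c=1$ and $r_d=\tan\frac{\pi}{4n}$. They also give
$$r_k\le\frac{\tan(\pi/4n)}{\tan(\pi/4k)}\le\frac kn,$$
where the last step uses convexity of the tangent.

### B. A Cascade Without an Algebraic Loop

Let $n\ge2$ and $\sin\frac{\pi}{2n}<s<1$. The disc $|2\delta-1|\le s$ contains points of every argument between $0$ and $\arcsin s$. We can therefore choose $\delta$ in it with $\epsilon:=-\operatorname{Re}\delta^n\in(0,1)$. Consider
$$v_1=x,\qquad v_{i+1}=w_i\ \ (i<n),\qquad x^+=(1-\epsilon^2)x-\epsilon w_n.$$

At a nonzero point of $\Gamma$ satisfying these equations, $x\ne0$ and $w_n/x\in[0,1]$. Hence $x^2-(x^+)^2>0$ there, and Lemma 1(b) gives $r_c\ge1$ as before.

The complex point $x=1$, $w_i=\delta^i$ satisfies $|u_i|\le s|v_i|$ and $\operatorname{Re}x^+=1$. Hence (9) is infeasible with $M\in\mathcal D_s$, and $r_d\le s$.

The supremum of $r_c/r_d$ over these cascades is therefore at least $1/\sin\frac{\pi}{2n}$, which exceeds $\frac12\cot\frac{\pi}{4n}$.

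## VIII. Conclusions

This paper determined the slope intervals on which diagonal multipliers imply every incremental QC of the repeated ReLU. The resulting worst-case ratio of margins is exactly $\cot\frac{\pi}{4n}$. For three or more channels, no LMI family describes the complete set. Two questions are left open: whether Theorem 1 extends to vector-valued channels, and what the exact ratio is for systems without algebraic loops.

## Appendix: Proof of Lemma 5

Write $q=\ell_1^2+\ell_2^2+q_0$, where $q_0:=a_1b_3+a_2a_3-a_1a_2$. Both $q$ and $\Gamma$ are invariant under the simultaneous exchange
$$(a_1,b_1)\leftrightarrow(a_2,b_2),\qquad a_3\leftrightarrow b_3.\tag{10}$$

### A. Nonnegativity on $\Gamma$

Let $z\in\Gamma$. Replacing $z$ by $-z$ if necessary, assume $a_3,b_3\ge0$. By (10) we may also assume $a_1\le a_2$. There are three cases.

*Case $a_1\ge0$.* Here $q_0\ge a_1(t-a_2)$. If $q_0<0$, then $a_2>t\ge0$, so $b_2\ge0$ and $\ell_2\ge a_2$. Hence $\ell_2^2\ge a_1a_2\ge-q_0$.

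*Case $a_1<0$ and $a_2\le0$.* Here $b_1\le0$, so $-\ell_1\ge|a_1|+|a_2|+t$. Hence
$$\ell_1^2\ge|a_1|t+|a_2|t+|a_1||a_2|\ge-q_0.$$

*Case $a_1<0<a_2$.* Here $b_1\le0\le b_2$, so
$$\ell_2-2\ell_1=b_2-2b_1-3a_1+t\ge3|a_1|+t.$$
The Cauchy–Schwarz inequality gives $5(\ell_1^2+\ell_2^2)\ge(3|a_1|+t)^2\ge12|a_1|t$. Also $q_0\ge-|a_1|t$.

Thus $q\ge0$ in every case.

### B. No Sum-of-Squares Representation

As in the argument for the Horn form in [10, Example 3.4], we use zeros of the form to restrict the squares. Here we also need the order of vanishing near those zeros.

Assume $q=\sum_kg_k^2$ for Puiseux polynomials $g_k$. In a sum of squares, the terms of extreme degree cannot cancel, whether degree is measured in one variable or in total. Hence every monomial
$$a_1^{\tau_1}b_1^{\tau_2}a_2^{\tau_3}b_2^{\tau_4}a_3^{\tau_5}b_3^{\tau_6}$$
of $g_k$ has $\tau_i\ge0$ and $\sum\tau_i=1$. Call it *nonlinear* if every $\tau_i<1$.

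For $0<s<\frac12$, $y>0$ and $\epsilon>0$, evaluate at
$$(a_1,b_1,a_2,b_2,a_3,b_3)=(\epsilon y,\ 1-s,\ s,\ 1-2s,\ \epsilon,\ 1).$$
As $\epsilon\to0$, each of $\ell_1$, $\ell_2$ and $q_0$ is $O(\epsilon)$. Thus $g_k=O(\epsilon^{1/2})$. The monomial above becomes
$$\epsilon^{\tau_1+\tau_5}\,y^{\tau_1}\,(1-s)^{\tau_2}s^{\tau_3}(1-2s)^{\tau_4}.$$
For every $\mu<\frac12$, the coefficient of $\epsilon^\mu$ in $g_k$ must therefore vanish for all $s$ and $y$.

The functions $(1-s)^{\tau_2}s^{\tau_3}(1-2s)^{\tau_4}$, with $(\tau_2,\tau_3,\tau_4)\in[0,1)^3$, are linearly independent over the polynomials in $s$. Indeed, analytic continuation around $1$, $0$ and $\frac12$ multiplies any polynomial multiple of such a function by $e^{2\pi\mathrm j\tau_2}$, $e^{2\pi\mathrm j\tau_3}$ and $e^{2\pi\mathrm j\tau_4}$, respectively. Different exponents give different triples of eigenvalues.

Fix $\mu=\tau_1+\tau_5<\frac12$ and the exponent $\tau_1$ of $y$. A monomial is then determined by $(\tau_2,\tau_3,\tau_4)$.

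- If $\mu>0$, all these triples lie in $[0,1)^3$, so all the corresponding coefficients vanish.
- If $\mu=0$, the linear monomials together contribute a polynomial in $s$. The nonlinear monomials have triples in $[0,1)^3\setminus\{0\}$, so their coefficients again vanish.

Thus every nonlinear monomial of $g_k$ has $\tau_1+\tau_5\ge\frac12$. The same argument applied after the exchange (10) gives $\tau_3+\tau_6\ge\frac12$. It follows that $\tau_2=\tau_4=0$ in every nonlinear monomial, so each $g_k$ is affine in $(b_1,b_2)$.

For fixed positive $(a_1,a_2,a_3,b_3)$, the identity $q=\sum g_k^2$ is therefore polynomial in $(b_1,b_2)$ and holds for all real $b_1,b_2$. At $a_1=a_2=3$, $a_3=b_3=1$ and $b_1=b_2=-7$, however, we have $\ell_1=\ell_2=0$ and $q=-3$. This is a contradiction. ∎
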